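\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\CvM}{\mathrm{CvM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Testing marginal homogeneity in Hilbert spaces for stationary data: the sharp strong mixing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ditzhaus and Gaigall proposed a Cram\'er-von-Mises type test for the equality of the two marginal distributions of Hilbert space valued pairs. They proved asymptotic exactness and consistency for independent pairs satisfying a density condition. We keep their statistic, calibrate it by swapping the components within blocks of length $n^\kappa$, $1/2<\kappa<1$, and remove both assumptions. For every strictly stationary null sequence with strong mixing coefficients of order $1/k$, the new test is asymptotically exact, unless the statistic tends to zero in probability, in which case the rejection probability tends to zero. The statistic need not be tight. The test is consistent against all stationary ergodic alternatives. The rate $1/k$ is sharp among tests that detect $m$-dependent alternatives at all distances of larger order than $n^{-1/2}$: given a non-increasing bound on the mixing coefficients that is not $O(1/k)$, each such test rejects some null sequence obeying this bound with probability tending to one along a subsequence.
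\end{abstract}

\section{Introduction}

Functional observations often arise by cutting a long record into consecutive pieces. When two such records are compared, the curves are dependent within each pair and also over time. \citet{DG} dealt with the first kind of dependence. For pairs with values in a separable Hilbert space, they averaged two-sample Cram\'er-von-Mises distances over one-dimensional projections and showed that the bootstrap yields an asymptotically exact and consistent test of marginal homogeneity. They assume independent and identically distributed pairs whose coordinates have bivariate densities. Independence across the sample is also assumed by \citet{Gai} for real-valued pairs, by \citet{BBR} for panel data and by \citet{YQZ} for metric spaces. \citet{DG} point out that volatility clustering may violate this assumption in their financial application, and they leave the extension to dependent data open.

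\medskip
Resampling for Hilbert space valued means and degenerate $V$-statistics of time series was studied by \citet{PR}, \citet{LN} and \citet{DSW}. These results need summable dependence coefficients, for example $\sum_k k\beta(k)<\infty$ for the absolute regularity coefficients in the last paper, and they rest on a Gaussian limit under the normalization $\sqrt n$. (The last two papers also cover certain non-mixing processes, which we do not consider.) Without summability, even the real-valued case is delicate. \citet{Rad} obtained the block bootstrap for strongly mixing sequences under the assumption that the central limit theorem holds. For bounded sequences, \citet{MP} proved a central limit theorem if the strong mixing coefficients are $o(1/k)$ and the variance grows at least linearly, while \citet{Br89} gave a counterexample with rate $O(1/k)$. See \citet{Br97} and \citet[Section 4]{Br25} for more on this borderline.

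\medskip
In this paper, we determine the mixing rates under which marginal homogeneity can be tested without giving up sensitivity at the scale $n^{-1/2}$. The answer is $O(1/k)$, including the borderline itself. Under this condition alone, the statistic of \citet{DG} either vanishes at a polynomial rate under the null hypothesis or is approximated in law by weighted sums of $\chi^2_1$-variables, whose weights may diverge. In the second case, a block swap test is asymptotically equivalent to the test that uses the true null quantile. No densities, moments or eigenvalue conditions are needed. At any slower rate, no test with the sensitivity mentioned keeps its level. As in \citet{DG}, all statements on the level are pointwise in the law of the data.

Changing signs block by block is a known device, see \citet{Shao} and \citet{CRS}. The main new step is Lemma \ref{lem:mon}: the truncated second moment operators of the block sums increase with the scale, up to polynomially small errors. They therefore converge or diverge, and either behavior forces a Lindeberg condition unless the limit is zero.

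\medskip
Section \ref{sec:test} presents the test and its asymptotic theory. Section \ref{sec:sharp} shows that the mixing rate cannot be relaxed, and Section \ref{sec:app} comments on models for stock market returns. The proofs are collected in the Appendix.

\section{Testing marginal homogeneity under serial dependence}\label{sec:test}

Let $H$ be a separable real Hilbert space with orthonormal basis $(e_i)_{i\in I}$, where $I=\N$ or $I=\{1,\dots,|I|\}$. We observe $X_1,\dots,X_n$ from a strictly stationary sequence $X_j=(X_{j,1},X_{j,2})$, $j\in\mathbb Z$, with values in $H\times H$, and test
\[
\mathcal H: P^{X_{1,1}}=P^{X_{1,2}}\quad\text{versus}\quad \mathcal K: P^{X_{1,1}}\neq P^{X_{1,2}}.
\]
For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. The strong mixing coefficients are $\alpha_X(k)=\alpha(\sigma(X_j;j\le0),\sigma(X_j;j\ge k))$. Our condition on them is
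\begin{equation}\label{M}
\sup_{k\in\N}k\,\alpha_X(k)<\infty.
\end{equation}

Let $h_k$ be the unit sphere of the span of $e_1,\dots,e_k$. We fix a probability measure $\mathcal P$ on $h=\bigcup_{k\in I}h_k$ that charges every non-empty relatively open subset of every $h_k$. The measure proposed by \citet{DG} is of this kind. Denote by $F_i(x,\cdot)$ the distribution function of $\langle x,X_{1,i}\rangle$ and by $F_{n,i}(x,\cdot)$ its empirical version. We identify distribution functions with their measures and put
\begin{gather*}
\bar F=\tfrac12(F_1+F_2),\qquad \mu(\dd x,\dd y)=\bar F(x,\dd y)\mathcal P(\dd x),\\
\bar F_n=\tfrac12(F_{n,1}+F_{n,2}),\qquad \mu_n(\dd x,\dd y)=\bar F_n(x,\dd y)\mathcal P(\dd x).
\end{gather*}
With $g_j(x,y)=\I_{\langle x,X_{j,1}\rangle\le y}-\I_{\langle x,X_{j,2}\rangle\le y}$ and $w\in\{-1,1\}^n$, define
\[
\CvM_n(w)=\frac1n\int\Big(\sum_{j=1}^nw_jg_j\Big)^2\dd\mu_n,\qquad d^2=\int(F_1-F_2)^2\,\dd\mu .
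\]
The statistic of \citet{DG} is $\CvM_n=\CvM_n(1,\dots,1)$, and $\CvM_n(w)$ is its value after the components of all pairs with $w_j=-1$ have been exchanged. We fix $\kappa\in(1/2,1)$ and resample as follows.
\begin{description}
\item[\normalfont\textsc{Step} 1.] Divide $1,\dots,n$ into consecutive blocks of length $\ell=\lfloor n^\kappa\rfloor$. The last block may be shorter.
\item[\normalfont\textsc{Step} 2.] Independently of the data, draw independent uniform signs $\varepsilon_1,\varepsilon_2,\dots$, and put $w_j=\varepsilon_a$ for all $j$ in the $a$-th block.
\item[\normalfont\textsc{Step} 3.] Compute $\CvM_n^*=\CvM_n(w)$.
\end{description}
We write $P^*$ and $\E^*$ for probability and expectation given the data.

\subsection{Asymptotic theory of the statistic and the test}

Throughout, $n\to\infty$, and $\tau_1,\tau_2,\dots$ are independent standard normal variables.

\begin{theorem}\label{th:null}
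Suppose that $\mathcal H$ and \eqref{M} hold. Then exactly one of the following cases occurs.
\begin{itemize}
\item[(a)] Degenerate case: $\CvM_n=O_P(n^{-\gamma})$ for some $\gamma>0$.
\item[(b)] Non-degenerate case: there are numbers $\lambda_{n,i}\ge0$, summable in $i$, such that $\sum_i\lambda_{n,i}^2$ has a limit in $(0,\infty]$ and $Z_n=\sum_i\lambda_{n,i}\tau_i^2$ satisfies
\[
\sup_{t}|P(\CvM_n\le t)-P(Z_n\le t)|\to0,\qquad
\sup_{t}|P^*(\CvM^*_n\le t)-P(Z_n\le t)|\overset p\to0 .
\]
In this case, $P(\CvM_n\le t_n)\to0$ whenever $t_n\to0$.
\end{itemize}
For independent pairs, (b) holds if and only if $P(X_{1,1}\ne X_{1,2})>0$, and the weights can be chosen free of $n$.
\end{theorem}

Thus the limit for independent pairs has the form $\sum_i\lambda_i\tau_i^2$. The additional shift by $\sum_i\lambda_i$ in Theorem 1 of the preprint \citet{DG} should be omitted.

\begin{theorem}\label{th:alt}
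If $(X_j)$ is ergodic, then $\CvM_n/n\overset p\to d^2$. Under $\mathcal K$ we have $d^2>0$.
\end{theorem}

For a level $\alpha\in(0,1)$, let $c_{n,1-\alpha}$ be the lower $(1-\alpha)$-quantile of $\CvM_n$, and let $c^*_{n,1-\alpha}$ be that of $\CvM_n^*$ given the data. With an arbitrarily small constant $\epsilon>0$, the test is
\[
\varphi_n^*=\I_{\CvM_n>\max(c^*_{n,1-\alpha},\,\epsilon/\log n)} .
\]
The term $\epsilon/\log n$ is needed only in the degenerate case.

\begin{theorem}\label{th:test}
\begin{itemize}
\item[(a)] Suppose that $\mathcal H$ and \eqref{M} hold. In the non-degenerate case,
\[
\E[\varphi_n^*]\to\alpha\quad\text{and}\quad P\big(\varphi_n^*\ne\I_{\CvM_n>c_{n,1-\alpha}}\big)\to0 .
\]
In the degenerate case, $\E[\varphi_n^*]\to0$.
\item[(b)] If $\mathcal K$ holds and $(X_j)$ is ergodic, then $\E[\varphi_n^*]\to1$.
\end{itemize}
\end{theorem}

The equivalence in (a) carries over to every sequence of alternatives contiguous to the given null law. Hence $\varphi_n^*$ has the same local power as the test based on the true null quantile, which is also the quantile estimated by the bootstrap of \citet{DG} for independent pairs. In this sense, the protection against serial dependence costs no asymptotic power.

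\section{Sharpness of the mixing rate}\label{sec:sharp}

A lower bound needs some requirement on the power. We call a sequence of possibly randomized tests $\psi_n=\psi_n(X_1,\dots,X_n)$ \emph{root-$n$ sensitive} if $\E_{Q_n}[\psi_n]\to1$ for every fixed $m$ and every sequence $(Q_n)$ of laws of stationary $m$-dependent processes with $n\,d^2(Q_n)\to\infty$.

\begin{theorem}\label{th:sharp}
Let $(a_k)_{k\in\N}$ be positive and non-increasing. Let $\mathcal N$ be the class of laws of stationary sequences that satisfy $\mathcal H$ and $\alpha_X(k)\le a_k$ for all $k$.
\begin{itemize}
\item[(a)] The test $\varphi_n^*$ is root-$n$ sensitive. If $\sup_kka_k<\infty$, then $\limsup_n\E_Q[\varphi_n^*]\le\alpha$ for every $Q\in\mathcal N$.
\item[(b)] If $\sup_kka_k=\infty$, then for every root-$n$ sensitive sequence $(\psi_n)$ there is an ergodic $Q\in\mathcal N$ with $\limsup_n\E_Q[\psi_n]=1$.
\end{itemize}
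\end{theorem}

Pairs with two possible values suffice for (b). Given a stationary sequence of signs $\zeta_j$, put
\begin{equation}\label{code}
X_j=(0,e_1)\ \text{ if }\zeta_j=1,\qquad X_j=(e_1,0)\ \text{ if }\zeta_j=-1 .
\end{equation}
Then $\mathcal H$ means $\E[\zeta_1]=0$. Moreover, $d^2=c_0(\E[\zeta_1])^2$ and $\CvM_n=c_0(\sum_{j=1}^n\zeta_j)^2/n$, where $c_0=\mathcal P(\langle x,e_1\rangle\neq0)/2>0$. The proof balances a small drift by rare long runs. It combines the idea of \citet{BS} with a construction on infinitely many scales, as used in the counterexamples of \citet{Br89,Br97}.

The coding \eqref{code} also shows that Theorem \ref{th:test} covers cases without any limiting null distribution. At each time $j$, start a run covering $j,\dots,j+R_j-1$, where $P(R_j\ge k)=k^{-2}$, and give it a uniform sign, all choices being independent. Let $\zeta_t$ be the sign of the earliest run covering $t$. Then $\mathcal H$ holds and $\alpha_X(k)\le1/k$, but $(\CvM_n)$ is not tight. This is verified at the end of the Appendix.

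\section{Consequences for stock market returns}\label{sec:app}

In the application of \citet{DG}, $X_j$ consists of the log-return curves of two indices in period $j$. Suppose that $X_j=f(V_j,\omega_j)$, where $f$ is measurable, $(V_j)$ is a stationary sequence of volatility paths or market regimes, and the shocks $\omega_j$ are independent, identically distributed and independent of $(V_j)$. Conditioning on the shocks gives $\alpha_X(k)\le\alpha_V(k)$. Theorem \ref{th:test} therefore applies as soon as $\alpha_V(k)=O(1/k)$. Heavy tails, prices rounded to ticks and curves interpolated from finitely many quotes need no separate treatment. Our results are asymptotic, and we make no claim about the accuracy in small samples.

\appendix
\section{Proofs}

We derive Theorem \ref{th:null} from a result on bounded Hilbert space valued sequences. Condition \eqref{M} is in force up to the end of the proof of Theorem \ref{th:null}. The letters $C$ and $\gamma$ denote positive constants that may change from line to line and never depend on $n$. We put $L_t=1+\log t$, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace norm and the Hilbert--Schmidt norm.

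If $U$ and $V$ are bounded, take values in a separable Hilbert space and are measurable with respect to $\mathcal A$ and $\mathcal B$, then, with an absolute constant,
\begin{equation}\label{cov}
\begin{split}
|\E\langle U,V\rangle-\langle \E U,\E V\rangle|&\le C\alpha(\mathcal A,\mathcal B)\|U\|_\infty\|V\|_\infty,\\
\E\|\E[V|\mathcal A]-\E V\|&\le C\alpha(\mathcal A,\mathcal B)\|V\|_\infty .
\end{split}
\end{equation}
The first inequality is due to \citet{DP}. The second follows by taking for $U$ the unit vector in the direction of $\E[V|\mathcal A]-\E V$.

Call $\xi_j=f(X_j)$ \emph{admissible} if $f$ is a measurable map into a separable Hilbert space $\mathbb V$, $\E\xi_1=0$ and $\|\xi_1\|\le1$. Write $S_m=\sum_{j=1}^m\xi_j$ and $S_n(w)=\sum_{j=1}^nw_j\xi_j$. By \eqref{cov}, for $D\subset\{1,\dots,n\}$ and signs independent of the data,
\begin{equation}\label{var}
\E\Big\|\sum_{j\in D}w_j\xi_j\Big\|^2\le C|D|L_n .
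\end{equation}
Let $[u]_r=u\min(1,r/\|u\|)$ be the projection onto the ball of radius $r$, which is $1$-Lipschitz. Define
\[
G(m,r)=\frac1m\E\big([S_m]_r\otimes[S_m]_r\big),\qquad \Gamma(r)=G(\lfloor r^{2\kappa}\rfloor,r)\quad(r\ge1),
\]
as well as $\Gamma_n=\Gamma(\sqrt n)$ and $\sigma_n=\|\Gamma_n\|_2$. Let $\lambda_{n,i}$ be the eigenvalues of $\Gamma_n$ and $Z_n=\sum_i\lambda_{n,i}\tau_i^2$. By \eqref{var}, $\tr\Gamma_n\le CL_n$.

\begin{theorem}\label{th:gen}
For every admissible sequence, $\sigma_n$ has a limit $\sigma\in[0,\infty]$.
\begin{itemize}
\item[(a)] If $\sigma=0$, then $\|S_n\|^2/n=O_P(n^{-\gamma})$ for some $\gamma>0$.
\item[(b)] Let $\sigma>0$, and let $\xi_1$ take its values in a totally bounded set. Let $w^0=(1,\dots,1)$, and let $w^1,w^2$ be independent sign vectors generated by \textsc{Step} 2. Then, for all $t_0,t_1,t_2\in\R$,
\[
\E\exp\Big(\ii\sum_{k=0}^2t_k\frac{\|S_n(w^k)\|^2}{n\sigma_n}\Big)-\prod_{k=0}^2\E\exp\Big(\ii t_k\frac{Z_n}{\sigma_n}\Big)\to0 .
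\]
\end{itemize}
\end{theorem}

The proof needs three lemmas. In the first two, as in \eqref{var}, the constants are the same for all admissible sequences. The first uses the stopping argument of \citet{HJ}.

\begin{lemma}\label{lem:tail}
If $r\ge \sqrt m\,L_m^3$, then $P(\|S_m\|>r)\le Cm/r^2$.
\end{lemma}

\pf{Proof}
Decomposing partial sums into dyadic blocks and using \eqref{var}, we get the Rademacher--Menshov bound $p(s):=P(\max_{k\le m}\|S_k\|>s)\le CmL_m^3/s^2$. We may assume $4\le r\le m$. Put $s=\lfloor r/4\rfloor$, and let $\theta$ be the first $k$ with $\|S_k\|>s$. If $(i-1)s<\theta\le is$, then $\|S_k\|\le3s$ for all $k\le(i+1)s$. On this event, $\|S_m\|>4s$ forces $m>(i+1)s$ and $\|S_m-S_{(i+1)s}\|>s$. Summing over $i\le m/s$ gives
\[
P(\|S_m\|>r)\le p(s)^2+\frac ms\alpha_X(s)\le C\frac{m^2L_m^6}{r^4}+C\frac m{r^2}\le C\frac m{r^2}.
\]
\eop

\begin{lemma}\label{lem:mon}
There is a $\gamma>0$ such that the following holds for all $r\ge1$.
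\begin{itemize}
\item[(i)] If $R\ge2$ and $r^{2\kappa}/R\le m\le Rr^{2\kappa}$, then $\|G(m,r)-\Gamma(r)\|_1\le C_Rr^{-\gamma}$.
\item[(ii)] For every $r'\ge r$, the operator $\Gamma(r')-\Gamma(r)$ differs from a positive semidefinite operator by at most $Cr^{-\gamma}$ in trace norm.
\end{itemize}
\end{lemma}

\pf{Proof}
Fix a self-adjoint operator $T$ of norm at most one, and put $\phi(u)=\langle T[u]_r,[u]_r\rangle$. Then $|\phi(u)-\phi(v)|\le\|u-v\|(\|[u]_r\|+\|[v]_r\|)$. We claim that
\begin{equation}\label{add}
\big|\phi(u+v)-\phi(u)-\phi(v)-2\langle T[u]_r,[v]_r\rangle\big|
\le\frac{20}r\big(\|[u]_r\|^2\|[v]_r\|+\|[u]_r\|\|[v]_r\|^2\big).
\end{equation}
By symmetry, let $\|u\|\ge\|v\|$. The left side vanishes if $\|u\|\le r/2$. Otherwise $\|[u]_r\|\ge r/2$, and the left side is at most $5r\|[v]_r\|$, since $|\phi(u+v)-\phi(u)|\le\min(2r\|v\|,2r^2)$. This proves \eqref{add}.

Put $M=Rr^{2\kappa}$, $q=\lceil r\rceil$ and $\psi(m)=\E\phi(S_m)$. For $m_1,m_2\le M$, let $U=S_{m_1}$ and $V=S_{m_1+q+m_2}-S_{m_1+q}$. Then $S_{m_1+m_2}-U-V$ is a difference of two sums of $q$ consecutive terms, so \eqref{var} gives
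\[
|\psi(m_1+m_2)-\E\phi(U+V)|\le C\sqrt{rM}L_M .
\]
Since $\E U=0$, we have $\|\E[U]_r\|\le\E\|U\|^2/r\le CML_M/r$. With \eqref{cov} and $\alpha_X(q)\le C/r$, we obtain
\[
|\E\langle T[U]_r,[V]_r\rangle|\le C(ML_M/r)^2+Cr,\qquad
\E\big(\|[U]_r\|^2\|[V]_r\|\big)\le C(ML_M)^{3/2}+Cr^2,
\]
and the same with $U$ and $V$ exchanged. Hence \eqref{add} yields
\[
|\psi(m_1+m_2)-\psi(m_1)-\psi(m_2)|\le CML_M^2\Big(\sqrt{\frac rM}+\frac{\sqrt M}r+\frac M{r^2}\Big)\le C_RMr^{-3\gamma}
\]
for some $\gamma\in(0,1/2)$ depending only on $\kappa$, because $1<2\kappa<2$.

Let $b=\lceil Mr^{-2\gamma}\rceil$, and write $m\le M$ as $m=kb+s$ with $0\le s<b$. Then $k\le r^{2\gamma}$ and $|\psi(s)|+|\psi(b)|\le CbL_M$. Applying the last display at most $k$ times, we get $|\psi(m)-m\psi(b)/b|\le C_RMr^{-\gamma}$. Thus $\tr(TG(m,r))=\psi(m)/m$ is within $C_Rr^{-\gamma}$ of $\psi(b)/b$ for all $m$ in the range of (i). This range contains $\lfloor r^{2\kappa}\rfloor$, and the supremum over $T$ gives (i).

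For $r\le r'\le2r$ and $m=\lfloor r^{2\kappa}\rfloor$, part (i) shows that $\Gamma(r')-\Gamma(r)$ is within $Cr^{-\gamma}$ of $G(m,r')-G(m,r)$, which is positive semidefinite. Summing along $r,2r,4r,\dots$ proves (ii).
\eop

For positive semidefinite $A,B$ we have $\|A\|_2\le\|A+B\|_2$. So (ii) implies, for $r'\ge r$ and every orthogonal projection $\pi$ of finite rank,
\begin{equation}\label{mono}
\|\Gamma(r)\|_2\le\|\Gamma(r')\|_2+Cr^{-\gamma},\qquad \tr(\pi\Gamma(r))\le\tr(\pi\Gamma(r'))+Cr^{-\gamma},
\end{equation}
with $C$ independent of $\pi$. Consequently, as $r\to\infty$, $\|\Gamma(r)\|_2$ has a limit $\sigma\in[0,\infty]$, and $\tr(\pi\Gamma(r))$ has a limit that is at most $\sigma\sqrt{\operatorname{rank}\pi}$.

In the next lemma and in the proof of Theorem \ref{th:gen}, $n$ is large and
\[
q=\lfloor\sqrt n\rfloor,\qquad m=\ell-q,\qquad K=\lfloor n/\ell\rfloor .
\]
Note that $0\le n-Km\le Kq+\ell\le Cn^{1-\gamma}$.

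\begin{lemma}\label{lem:lin}
Under the assumptions of Theorem \ref{th:gen}(b), put $Y=S_m/\sqrt{n\sigma_n}$ and $\Lambda_0=K\,\E([Y]_1\otimes[Y]_1)$. Then
\[
\varrho_n:=K\,\E\min(\|Y\|,\|Y\|^{8/3})\to0\quad\text{and}\quad\|\Lambda_0-\Gamma_n/\sigma_n\|_1\to0 .
\]
\end{lemma}

\pf{Proof}
Let $\nu_n(t)=KP(\|S_m\|>t\sqrt n)$. By Lemma \ref{lem:tail},
\begin{equation}\label{nu}
\nu_n(t)\le C/t^2\quad\text{for } t\ge s_n:=n^{-(1-\kappa)/3}.
\end{equation}
We first show that $\nu_n(t)\to0$ for each $t>0$ if $\sigma<\infty$. Given $\eta>0$, total boundedness provides a finite rank projection $\pi$ with $\|\xi_j-\pi\xi_j\|\le\eta$. Lemma \ref{lem:tail}, applied to $(\xi_j-\pi\xi_j)/\eta$, gives
\[
KP(\|S_m-\pi S_m\|>t\sqrt n/2)\le C\eta^2/t^2
\]
for large $n$. The difference $\|\pi[S_m]_{t\sqrt n}\|^2-\|\pi[S_m]_{t\sqrt n/2}\|^2$ is always non-negative. It is at least $9t^2n/16$ on the event $B=\{\|S_m\|>t\sqrt n,\ \|S_m-\pi S_m\|\le t\sqrt n/2\}$. Therefore
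\[
\tfrac9{16}t^2KP(B)\le\tr\big(\pi G(m,t\sqrt n)\big)-\tr\big(\pi G(m,t\sqrt n/2)\big).
\]
By Lemma \ref{lem:mon}(i), both traces tend to the finite limit of $\tr(\pi\Gamma(r))$. Hence $\limsup_n\nu_n(t)\le C\eta^2/t^2$, and $\eta$ was arbitrary.

It follows that $\nu_n(t\sqrt{\sigma_n})\to0$ for each $t>0$. For $\sigma=\infty$ the same holds directly by \eqref{nu}. Now
\[
\varrho_n\le3\int_0^\infty\min(1,t^{5/3})\,\nu_n(t\sqrt{\sigma_n})\,\dd t .
\]
The range $t\le s_n/\sqrt{\sigma_n}$ contributes at most $Cs_n^{2/3}K\E\|Y\|^2\le Cs_n^{2/3}L_n\to0$. On the remaining range, the integrand is bounded by $C\min(t^{-2},t^{-1/3})$. Dominated convergence gives $\varrho_n\to0$.

Finally, $\sigma_n\Lambda_0=(Km/n)G(m,\sqrt{n\sigma_n})$. Since $G(m,\cdot)$ is increasing,
\[
\frac{Km}n\big\|G(m,\sqrt{n\sigma_n})-G(m,\sqrt n)\big\|_1=\Big|\int_1^{\sqrt{\sigma_n}}2t\nu_n(t)\,\dd t\Big| .
\]
This is $o(1)$ if $\sigma<\infty$ and $O(\log\sigma_n)$ if $\sigma=\infty$, hence $o(\sigma_n)$ in both cases. Also $\|(Km/n)G(m,\sqrt n)-\Gamma_n\|_1\le Cn^{-\gamma}L_n$ by Lemma \ref{lem:mon}(i).
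\eop

\pf{Proof of Theorem \ref{th:gen}}
The existence of $\sigma$ was shown after \eqref{mono}. If $\sigma=0$, let $r'\to\infty$ in \eqref{mono} and take the supremum over $\pi$ to get $\tr\Gamma(r)\le Cr^{-\gamma}$. For $r=n^{1/(2\kappa)}\ge\sqrt n$ we have $\E\min(\|S_n\|^2/n,1)\le\tr\Gamma(r)$, which proves (a).

For (b) we use Lindeberg's replacement method. The normalized sums need not be tight in $\mathbb V$, so we control their one-dimensional projections and keep their norm logarithmic by stopping.

\emph{Reduction.} For $a\le K$, let $Y_a$ be the sum of $\xi_j/\sqrt{n\sigma_n}$ over the first $m$ indices of block $a$. With the block signs $\varepsilon_a^k$ of $w^k$, put
\[
U_a=\big([Y_a]_1,\varepsilon_a^1[Y_a]_1,\varepsilon_a^2[Y_a]_1\big)\in\mathbb V^3,\qquad W_a=U_1+\dots+U_a .
\]
Let $T$ multiply the three components by $t_0,t_1,t_2$, and put $\phi(u)=\exp(\ii\langle Tu,u\rangle)$. By \eqref{var} and the Cauchy--Schwarz inequality, omitting the $n-Km$ unused indices changes $\|S_n(w^k)\|^2/(n\sigma_n)$ by $O(n^{-\gamma}L_n)$ in $L^1$. The truncation has an effect with probability at most $\varrho_n$. Thus the first expectation in (b) equals $\E\phi(W_K)+o(1)$.

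The $U_a$ are identically distributed and bounded by $\sqrt3$, and $K\E(U_a\otimes U_a)=\Lambda:=\Lambda_0\oplus\Lambda_0\oplus\Lambda_0$. By Lemma \ref{lem:lin},
\begin{equation}\label{mom}
\|\Lambda\|_2\le C,\quad\tr\Lambda\le CL_n,\quad K\|\E U_a\|\le\varrho_n,\quad K\E\|U_a\|^p\le C\varrho_n\quad(8/3\le p\le4).
\end{equation}
Let $\mathcal G_a$ be generated by the $X_j$ with $j\le a\ell-q$ and by the signs of the first $a$ blocks. Conditioning on the signs shows that $\alpha(\mathcal G_{a-1},\sigma(U_a))\le\alpha_X(q)$. Using the Hilbert norms of the tensor powers, define
\[
\delta_a=\sum_{p=1}^4\big\|\E[U_a^{\otimes p}|\mathcal G_{a-1}]-\E U_a^{\otimes p}\big\|+\big|\E[\langle TU_a,U_a\rangle|\mathcal G_{a-1}]-\E\langle TU_a,U_a\rangle\big|
\]
and $m_p(v)=\E\langle U_1,v\rangle^p$. By \eqref{cov}, and simultaneously for all $v$ and $p\le4$,
\begin{equation}\label{delta}
\sum_{a\le K}\E\delta_a\le Cn^{1/2-\kappa},\qquad\big|\E[\langle U_a,v\rangle^p|\mathcal G_{a-1}]-m_p(v)\big|\le\delta_a\|v\|^p .
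\end{equation}

\emph{Stopping.} Let $\theta$ be the first $a$ with $\|W_a\|>L_n$, and $\theta=\infty$ if there is none. The indicator $J_a=\I_{\theta\ge a}$ is $\mathcal G_{a-1}$-measurable, and $J_a\|W_{a-1}\|\le L_n$. Hence
\[
\E\|W_{K\wedge\theta}\|^2\le\sum_{a\le K}\big\{2L_n(\|\E U_a\|+\E\delta_a)+\E\|U_a\|^2\big\}\le CL_n,
\]
so $P(\theta\le K)\le C/L_n\to0$. For a unit vector $u$, put $x_a=\langle W_{a\wedge\theta},u\rangle$. By \eqref{mom}, $|m_p(u)|\le C/K$ for $p=1,\dots,4$. The binomial formula and \eqref{delta} give
\[
\E x_a^4\le\E x_{a-1}^4+\frac CK(1+\E x_{a-1}^4)+CL_n^3\E\delta_a .
\]
Iteration yields $\E x_a^4\le C$, uniformly in $a\le K$ and $u$.

\emph{Replacement.} Let $N_1,\dots,N_K$ be independent centered Gaussian vectors with covariance $\Lambda/K$, independent of everything else. Put $V_a=W_{a-1}+\sum_{a<b\le K}N_b$ and $v_a=2J_aTV_a$. On $\{\theta>K\}$,
\[
\phi(W_K)-\phi\Big(\sum_aN_a\Big)=\sum_{a\le K}J_a\{\phi(V_a+U_a)-\phi(V_a+N_a)\}.
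\]
The right side is a telescoping sum and has modulus at most $2$ everywhere. It therefore suffices to show that its expectation tends to zero. The bound on $\E x_a^4$, \eqref{mom} and the independence of the $N_b$ imply, for every fixed $u$,
\begin{equation}\label{va}
\E\langle v_a,u\rangle^4\le C\|u\|^4,\qquad \E\big[\delta_a(1+\|v_a\|)^4\big]\le CL_n^4\E\delta_a .
\end{equation}
For real $y,z$ we have $|e^{\ii(y+z)}-e^{\ii y}-\ii z|\le2|z|^{4/3}+|yz|\le y^4+3|z|^{4/3}$. So, on $\{J_a=1\}$ and with $y=\langle v_a,u\rangle$,
\[
\phi(V_a+u)=\phi(V_a)\Big\{1+\ii y-\frac{y^2}2-\frac{\ii y^3}6+\ii\langle Tu,u\rangle+O\big(y^4+\|u\|^{8/3}\big)\Big\}.
\]
Insert $u=U_a$ and $u=N_a$, and condition on $\mathcal G_{a-1}$ and $N_{a+1},\dots,N_K$. Up to an error $C\delta_a(1+\|v_a\|)^4$, the conditional moments of $U_a$ in the polynomial terms may be replaced by the unconditional ones. The quadratic terms then cancel, and the odd moments of $N_a$ vanish. By \eqref{va} and Fubini's theorem,
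\[
\E|m_1(v_a)|\le C\|\E U_1\|,\qquad \E|m_p(v_a)|\le C\E\|U_1\|^p\ \ (p=3,4),\qquad \E\langle v_a,N_a\rangle^4\le C\E\|N_a\|^4 .
\]
Moreover, $\E\|N_a\|^p\le C(L_n/K)^{p/2}$ for $p\le4$. Summing over $a$, the expectation in question has modulus at most
\[
C\big\{\varrho_n+L_n^4n^{1/2-\kappa}+K(L_n/K)^{4/3}\big\}\to0 .
\]

Finally, $\E\phi(\sum_aN_a)=\prod_k\E\exp(\ii t_k\sum_i\lambda_i'\tau_i^2)$, where the $\lambda_i'$ are the eigenvalues of $\Lambda_0$. With both sequences in decreasing order, Lidskii's inequality gives $\sum_i|\lambda_i'-\lambda_{n,i}/\sigma_n|\le\|\Lambda_0-\Gamma_n/\sigma_n\|_1$, which tends to zero by Lemma \ref{lem:lin}.
\eop

From now on, $\xi_j$ is $g_j$ regarded as an element of $\mathbb V=L^2(\mu)$. Under $\mathcal H$ this sequence is admissible. Its values lie in a totally bounded set. Indeed, $\mu(h_k\times\R)\uparrow1$, and on $h_k\times\R$ the sets $\{(x,y):\langle x,z\rangle\le y\}$, $z\in H$, are traces of half-spaces of $\R^{k+1}$. They form a Vapnik--Chervonenkis class, and such a class is totally bounded in $L^2$ of every finite measure \citep[Theorem 2.6.4]{vdVW}.

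It remains to replace the random measure $\mu_n$ by $\mu$. We cannot appeal to tightness of the empirical process, which may fail under \eqref{M}.

\begin{lemma}\label{lem:int}
Under $\mathcal H$ and \eqref{M}, for any sign vectors $w$ independent of the data,
\[
\CvM_n(w)-\|S_n(w)\|^2/n=O_P(n^{-1/25}).
\]
\end{lemma}

\pf{Proof}
All bounds below are uniform in $w$, so we treat $w$ as fixed. Fix $x$ and write $F=F_1(x,\cdot)=F_2(x,\cdot)$. Let $\Pi_k$ be the partition of $\R$ into the distinct points $F^{-1}(s2^{-k})$, $s=1,\dots,2^k-1$, and the remaining open intervals. It has at most $2^{k+1}$ cells, each open cell has $F$-mass at most $2^{-k}$, and each cell of $\Pi_{k-1}$ is the union of at most three cells of $\Pi_k$. Let $\eta_j(x)\in l_2$ have the coordinates
\[
\frac1{4k}\big(\I_{\langle x,X_{j,i}\rangle\in B}-F(B)\big),\qquad i=1,2,\quad k\in\N,\quad B\in\Pi_k .
\]
Listing the cells from left to right and padding each level with zeros makes $\eta_j(x)$ jointly measurable in $x$ and $X_j$. It is centered and has norm at most one. Put
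\[
\Delta=\Delta(x)=\frac1n\Big\|\sum_{j=1}^nw_j\eta_j(x)\Big\|+\frac1n\Big\|\sum_{j=1}^n\eta_j(x)\Big\|\le2 .
\]

\emph{A deterministic bound.} The function $f(y)=n^{-1}\sum_jw_jg_j(x,y)$ is the distribution function of a signed measure $D$ with $|D|\le2\bar F_n(x,\cdot)$. With $R=\bar F_n(x,\cdot)-F$, we have
\[
\sum_{B\in\Pi_k}\{D(B)^2+R(B)^2\}\le Ck^2\Delta^2 .
\]
On an open cell $B\in\Pi_k$, the total variations of $D$ and $R$ are at most $2(2^{-k}+|R(B)|)$. A half-line is a disjoint union of at most three cells from each of $\Pi_1,\dots,\Pi_k$ and a subset of one open cell of $\Pi_k$. Hence $\|f\|_\infty\le C(2^{-k}+k^2\Delta)$. Replace $f^2$ on each cell of $\Pi_k$ by its value at one point of the cell. The Cauchy--Schwarz inequality for the resulting sum and the variation bounds for the error give
\[
\Big|\int f^2\,\dd R\Big|\le C\|f\|_\infty^2\,2^{k/2}k\Delta+C\|f\|_\infty(2^{-k}+k^2\Delta^2).
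\]
If $\Delta>0$, take the smallest $k\ge1$ with $2^{-k}\le\Delta^{4/3}$. The right side is then at most $Ck^5\Delta^{7/3}\le C\Delta^{9/4}$. If $\Delta=0$, let $k\to\infty$. Thus
\[
\big|\CvM_n(w)-\|S_n(w)\|^2/n\big|\le Cn\int\Delta(x)^{9/4}\,\mathcal P(\dd x).
\]

\emph{The size of $\Delta$.} The second sum in $\Delta$ is a special case of the first, so we consider the first. Split it into sums $B_s(x)$ over consecutive blocks of length $b=\lceil n^{2/3}\rceil$, and let $\mathcal F_s=\sigma(X_j;j\le sb)$. Using regular conditional distributions, write $\sum_sB_s=A+M$, where
\[
A=\sum_s\E[B_s|\mathcal F_{s-2}],\qquad M=\sum_sM_s,\qquad M_s=B_s-\E[B_s|\mathcal F_{s-2}].
\]
Inequality \eqref{cov} in the Hilbert space $L^2(\mathcal P;l_2)$ gives $\E(\int\|A\|^2\dd\mathcal P)^{1/2}\le Cn\alpha_X(b)\le Cn^{1/3}$. Since $\|A(x)\|\le n$,
\[
n\int\|A/n\|^{9/4}\dd\mathcal P\le\frac1n\int\|A\|^2\dd\mathcal P=O_P(n^{-1/3}).
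\]
For fixed $x$, the $M_s(x)$ with even $s$ are martingale differences, and so are those with odd $s$. The sum $\sum_s\|M_s(x)\|^2$ is bounded by $Cnb$, and by \eqref{var} its mean is at most $CnL_n$. The square function inequality for Hilbert space valued martingales \citep{Bu} gives
\[
\E\|M(x)\|^{9/4}\le C\E\Big(\sum_s\|M_s(x)\|^2\Big)^{9/8}\le C(nb)^{1/8}nL_n .
\]
Therefore $n\,\E\int\|M/n\|^{9/4}\dd\mathcal P\le C(b/n)^{1/8}L_n\le Cn^{-1/24}L_n$.
\eop

\pf{Proof of Theorem \ref{th:null}}
If $\sigma=0$, Theorem \ref{th:gen}(a) and Lemma \ref{lem:int} give case (a). Let $\sigma>0$, and let a tilde denote the standardization $t\mapsto(t-\tr\Gamma_n)/\sigma_n$. The variable $\widetilde Z_n$ has mean zero and variance two, and
\[
|\E e^{\ii t\widetilde Z_n}|=\prod_i(1+4t^2\lambda_{n,i}^2/\sigma_n^2)^{-1/4}\le(1+4t^2)^{-1/4}.
\]
So every subsequence has a further subsequence along which $\widetilde Z_n$ converges in law. The characteristic function of the limit vanishes at infinity, and hence its distribution function $\Phi$ is continuous.

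Along such a subsequence, Theorem \ref{th:gen}(b) and Lemma \ref{lem:int} show that $\widetilde\CvM_n(w^k)$, $k=0,1,2$, converge jointly to independent variables with distribution function $\Phi$. We now argue as in \citet{Hoe}. The conditional distribution function $\Phi_n^*$ of $\widetilde\CvM{}_n^*$ satisfies $\E\Phi_n^*(t)\to\Phi(t)$ and $\E[\Phi_n^*(t)^2]\to\Phi(t)^2$, so $\Phi_n^*(t)\overset p\to\Phi(t)$. Since $\Phi$ is continuous, all these distribution functions converge uniformly in $t$. Moreover, the event $0\le\CvM_n\le t_n$ confines $\widetilde\CvM_n$ to an interval of length $t_n/\sigma_n\to0$, so its probability tends to zero. As the initial subsequence was arbitrary, (b) follows. The last statement of (b) excludes (a).

For independent pairs, the central limit theorem in $L^2(\mu)$ and Lemma \ref{lem:int} give $\CvM_n\overset d\to\sum_i\lambda_i\tau_i^2$ with $\sum_i\lambda_i=\E\|\xi_1\|^2$. Clearly $\xi_1=0$ if $X_{1,1}=X_{1,2}$. For the converse, fix $x$, and let $U$ and $V$ be the two projections, with common distribution $F$. Then $\int g_1(x,y)^2F(\dd y)=F([U\wedge V,U\vee V))$. For rational $s$, the set $\{u<s:F([u,s))=0\}$ is a countable union of $F$-null intervals. So the integral is almost surely positive on $\{U\ne V\}$. If $X_{1,1}\ne X_{1,2}$, then $U\ne V$ for all $x$ in a non-empty open subset of some $h_k$. By Fubini's theorem, $\E\|\xi_1\|^2>0$ whenever $P(X_{1,1}\ne X_{1,2})>0$.
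\eop

\pf{Proof of Theorem \ref{th:alt}}
Fix $x$ and suppress it in the notation. By the ergodic theorem, almost surely $F_{n,i}\to F_i$ uniformly and $\int(F_1-F_2)^2\dd\bar F_n\to\int(F_1-F_2)^2\dd\bar F$. Fubini's theorem and dominated convergence give $\CvM_n/n\to d^2$ in $L^1$.

Under $\mathcal K$, the laws of the first $k$ coordinates of $X_{1,1}$ and $X_{1,2}$ differ for some $k$. By continuity of characteristic functions, $F_1\ne F_2$ for all $x$ in a non-empty open subset of $h_k$. For such an $x$, choose $y$ with $\eta=|F_1(y)-F_2(y)|>0$. Then $\bar F(y)\ge\eta/2$, and the set $\{z\le y:\bar F(z)>\bar F(y)-\eta/2\}$ has $\bar F$-mass at least $\eta/2$. On this set, $|F_1(z)-F_2(z)|\ge\eta-2(\bar F(y)-\bar F(z))>0$. Hence $d^2>0$.
\eop

\pf{Proof of Theorem \ref{th:test}}
In the degenerate case, $P(\CvM_n>\epsilon/\log n)\to0$. In the non-degenerate case this probability tends to one, and we pass to a subsequence as in the proof of Theorem \ref{th:null}. There, $\Phi(\widetilde\CvM_n)$ is asymptotically uniform on $(0,1)$, while $\Phi(\tilde c_{n,1-\alpha})$ and $\Phi(\tilde c^*_{n,1-\alpha})$ tend to $1-\alpha$ in probability. Thus both tests in (a) agree with the indicator of $\{\Phi(\widetilde\CvM_n)>1-\alpha\}$ with probability tending to one. This proves (a).

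Let $D_a$ be the $a$-th block, and let $\|\cdot\|_{\mu_n}$ be the norm of $L^2(\mu_n)$. By Markov's inequality,
\begin{equation}\label{markov}
\alpha\, c^*_{n,1-\alpha}\le\E^*[\CvM_n^*]=\frac1n\sum_a\Big\|\sum_{j\in D_a}g_j\Big\|_{\mu_n}^2\le\ell=o(n).
\end{equation}
So (b) follows from Theorem \ref{th:alt}.
\eop

\pf{Proof of Theorem \ref{th:sharp}}
(a) The statement on the level is part of Theorem \ref{th:test}. Consider $m$-dependent processes with $nd^2\to\infty$, and put $g_j^0=g_j-(F_1-F_2)$. For $D\subset\{1,\dots,n\}$,
\[
\E\Big\|\sum_{j\in D}g_j^0\Big\|^2_{\mu_n}=\frac1{2n}\sum_{k=1}^n\sum_{i=1}^2\int\E\Big(\sum_{j\in D}g_j^0(x,\langle x,X_{k,i}\rangle)\Big)^2\mathcal P(\dd x)\le C_m|D| .
\]
Indeed, at most $2m+1$ of the bounded terms have $|j-k|\le m$. Given $X_k$, the terms with $j<k-m$ are centered and $m$-dependent, and so are those with $j>k+m$. Next, $\Theta_n=n\|F_1-F_2\|_{\mu_n}^2$ is a sum of $n$ variables that are $m$-dependent and $[0,1]$-valued. It has mean $nd^2$ and variance at most $(2m+1)nd^2$, so $\Theta_n\overset p\to\infty$. Now $\CvM_n\ge\Theta_n/2-O_P(1)$, whereas \eqref{markov} gives $\alpha c^*_{n,1-\alpha}\le2\ell\Theta_n/n+O_P(1)$. Hence the power tends to one.

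(b) We use the coding \eqref{code} and construct centered, stationary, finitely dependent sign sequences $\zeta^s$ together with sample sizes $n_s$. Let $\zeta^0$ consist of independent uniform signs, and let $n_0=1$. Suppose that $\zeta^{s-1}$ and $n_{s-1}$ are given. For $k\in\N$, put
\[
\beta=\min(2^{-s}a_k,k^{-1/2}),\qquad n=\lceil k^{1/2}\beta^{-3/2}\rceil .
\]
Obtain $\zeta'$ from $\zeta^{s-1}$ by overwriting each entry by $+1$, independently and with probability $\beta$. Then $\E[\zeta_1']=\beta$, and $\zeta'$ is $m$-dependent with $m$ not depending on $k$. Let $k\to\infty$ along a sequence with $ka_k\to\infty$. Then $\beta\to0$ and $k\beta\to\infty$, so $n\beta^2\to\infty$ and $n\beta/k\to0$. Root-$n$ sensitivity also applies along subsequences of sample sizes, since the gaps can be filled with a fixed alternative. We can therefore fix $k=k_s$, with corresponding $\beta_s$ and $n_s>n_{s-1}$, such that
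\begin{equation}\label{choice}
\E[\psi_{n_s}(\zeta')]\ge1-2^{-s},\qquad\beta_s(n_s/k_s+1)\le2^{-s},\qquad2\beta_sn_{s-1}\le2^{-s}.
\end{equation}
Independently at each time $j$, start with probability $p_s$ a run covering $j,\dots,j+k_s-1$, where $(1-p_s)^{k_s}=1/(1+\beta_s)$. Obtain $\zeta^s$ from $\zeta'$ by overwriting all covered entries by $-1$. A given time is covered with probability $\beta_s/(1+\beta_s)$, so $\zeta^s$ is centered. It is also stationary and finitely dependent. The probability that one of the times $1,\dots,n_s$ is covered is at most $1-(1+\beta_s)^{-(n_s/k_s+1)}\le2^{-s}$.

Since $P(\zeta_j^s\ne\zeta_j^{s-1})\le2\beta_s\le2^{-s}$, the limit $\zeta_j=\lim_s\zeta_j^s$ exists almost surely and is centered. Let $\omega_j$ collect all random choices made at time $j$. The $\omega_j$ are independent and identically distributed, and $\zeta_j$ is a fixed function of $(\omega_j,\omega_{j-1},\dots)$. Thus $\zeta$ is stationary and ergodic. By \eqref{choice}, the stages after $s$ change one of the first $n_s$ entries with probability at most $\sum_{t>s}2\beta_tn_s\le2^{-s}$. Consequently,
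\[
\E[\psi_{n_s}(\zeta)]\ge1-3\cdot2^{-s}\to1 .
\]

It remains to bound the mixing coefficients. Let $\Omega_k$ be the event that some run, of any stage, starts at a time $\le0$ and covers $k$. Outside $\Omega_k$, the sequence $(\zeta_j)_{j\ge k}$ does not change when all runs starting at times $\le0$ are deleted, and after this deletion it is a function of $(\omega_j)_{j\ge1}$. So each $B\in\sigma(\zeta_j;j\ge k)$ agrees outside $\Omega_k$ with an event $B'$ independent of $\sigma(\zeta_j;j\le0)$. For $A$ in the latter $\sigma$-field,
\[
|P(A\cap B)-P(A)P(B)|=\big|\E[(\I_A-P(A))(\I_B-\I_{B'})]\big|\le P(\Omega_k).
\]
Only stages with $k_s>k$ contribute to $\Omega_k$. Since $(a_k)$ is non-increasing,
\[
\alpha_X(k)\le\sum_{s:\,k_s>k}\beta_s\le\sum_{s\ge1}2^{-s}a_k=a_k .
\]
\eop

\pf{Verification of the example in Section \ref{sec:sharp}}
By the Borel--Cantelli lemma, each time is covered by finitely many runs, so $\zeta$ is well defined. It is centered by symmetry, and the deletion argument above gives $\alpha_X(k)\le\sum_{i>k}i^{-2}\le1/k$. With probability $\prod_{i\ge2}(1-i^{-2})=1/2$, and independently of $R_j$, no earlier run covers $j$. In that case the run starting at $j$ determines all of its $R_j$ entries. Given the lengths, $\sum_{j=1}^n\zeta_j$ is a weighted sum of independent signs. Since $\E[R_1^2]=\infty$, the ergodic theorem shows that its conditional variance $v_n$ satisfies $v_n/n\to\infty$ almost surely. By the Paley--Zygmund inequality, $(\sum_{j=1}^n\zeta_j)^2\ge v_n/2$ with probability at least $1/12$. Hence $(\CvM_n)$ is not tight.
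\eop

\begin{thebibliography}{}

\bibitem[Bahadur and Savage(1956)]{BS}
Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\em Annals of Mathematical Statistics 27}, 1115--1122.

\bibitem[Bradley(1989)]{Br89}
Bradley, R. C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. {\em Probability Theory and Related Fields 81}, 1--10.

\bibitem[Bradley(1997)]{Br97}
Bradley, R. C. (1997). On quantiles and the central limit question for strongly mixing sequences. {\em Journal of Theoretical Probability 10}, 507--555.

\bibitem[Bradley(2025)]{Br25}
Bradley, R. C. (2025). On the central limit question for strictly stationary, reversible Markov chains. arXiv:2508.12951.

\bibitem[Bugni et al.(2024)]{BBR}
Bugni, F. A., J. Bunting and M. Ren (2024). Marginal homogeneity tests with panel data. arXiv:2408.15862.

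\bibitem[Burkholder(1988)]{Bu}
Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. {\em Ast\'erisque 157--158}, 75--94.

\bibitem[Canay et al.(2017)]{CRS}
Canay, I. A., J. P. Romano and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. {\em Econometrica 85}, 1013--1030.

\bibitem[Dehling and Philipp(1982)]{DP}
Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. {\em Annals of Probability 10}, 689--701.

\bibitem[Dehling et al.(2015)]{DSW}
Dehling, H., O. Sh. Sharipov and M. Wendler (2015). Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics. {\em Journal of Multivariate Analysis 133}, 200--215.

\bibitem[Ditzhaus and Gaigall(2020)]{DG}
Ditzhaus, M. and D. Gaigall (2020). Testing marginal homogeneity in Hilbert spaces with applications to stock market returns. arXiv:2001.02488. Journal version in {\em TEST 31} (2022).

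\bibitem[Gaigall(2020)]{Gai}
Gaigall, D. (2020). Testing marginal homogeneity of a continuous bivariate distribution with possibly incomplete paired data. {\em Metrika 83}, 437--465.

\bibitem[Hoeffding(1952)]{Hoe}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. {\em Annals of Mathematical Statistics 23}, 169--192.

\bibitem[Hoffmann-J{\o}rgensen(1974)]{HJ}
Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. {\em Studia Mathematica 52}, 159--186.

\bibitem[Leucht and Neumann(2013)]{LN}
Leucht, A. and M. H. Neumann (2013). Dependent wild bootstrap for degenerate $U$- and $V$-statistics. {\em Journal of Multivariate Analysis 117}, 257--280.

\bibitem[Merlev\`ede and Peligrad(2000)]{MP}
Merlev\`ede, F. and M. Peligrad (2000). The functional central limit theorem under the strong mixing condition. {\em Annals of Probability 28}, 1336--1352.

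\bibitem[Politis and Romano(1994)]{PR}
Politis, D. N. and J. P. Romano (1994). Limit theorems for weakly dependent Hilbert space valued random variables with application to the stationary bootstrap. {\em Statistica Sinica 4}, 461--476.

\bibitem[Radulovi\'c(1996)]{Rad}
Radulovi\'c, D. (1996). The bootstrap of the mean for strong mixing sequences under minimal conditions. {\em Statistics \& Probability Letters 28}, 65--72.

\bibitem[Shao(2011)]{Shao}
Shao, X. (2011). A bootstrap-assisted spectral test of white noise under unknown dependence. {\em Journal of Econometrics 162}, 213--224.

\bibitem[van der Vaart and Wellner(1996)]{vdVW}
van der Vaart, A. W. and J. A. Wellner (1996). {\em Weak Convergence and Empirical Processes}. New York: Springer.

\bibitem[Ye et al.(2026)]{YQZ}
Ye, D., Z. Qiu and J.-T. Zhang (2026). Marginal homogeneity tests for dependent repeated observations on separable metric spaces via maximum mean discrepancy. arXiv:2612.46642.

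\end{thebibliography}
\end{document}
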